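# Counterfactuals in Very Large Dynamic Demand Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a forward-looking consumer with quasilinear preferences whose utility is an arbitrary bounded function of her history of choices. She may have hidden inventories and habits, she faces persistent random prices, and she learns an independent taste shock for each good as she reaches it. We approximate the effects of a tax by reweighting her untaxed purchase histories by $\exp(-\text{tax bill}/s)$, for a single number $s$. Her welfare loss lies between the values this rule gives at two choices of $s$, and the same two numbers control the error in the predicted distribution of purchases. Without discounting, their gap depends only on variation in the local scale of the shocks and on her exposure to news, which is Gaussian and enters payoffs smoothly. It does not grow with the horizon. Now let there be many goods, each rarely bought, with bounded interactions and no news common to a fixed share of them. For identically distributed shocks with an eventually decreasing density, the rule becomes exact, up to a vanishing relative error in $s$, if and only if the shocks are in the Gumbel domain of attraction. Long-run price effects are then proportional to the long-run covariance of purchases. A bounded-memory condition extends the welfare bounds to permanent taxes with discounting.

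JEL classification: C14, C35, D12, H22, L66

Keywords: dynamic discrete choice, demand estimation, stockpiling, long-run elasticities, scanner data

## 1 Introduction

A tax on soda lasts for years, while most of the price changes in scanner data last for a week or two. Shoppers treat the two differently. They stock up during a sale, wait for the next one, and slowly form or lose habits. Hendel and Nevo (2006) find that ignoring stockpiling overstates own-price elasticities by 30 percent and understates cross-price elasticities by up to a factor of five.

The usual remedy is to specify what the consumer stores and to solve her dynamic program, which confines the analysis to a few goods. Lanier, Large and Quah (2022), henceforth LLQ, argue that such confinement is itself a source of bias. They estimate demand for thousands of goods together. To do so they make the consumer static, give her a quadratic utility over a few latent attributes, and attach a Gumbel shock to every bundle.

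This paper gives conditions under which a tax can be evaluated without any of these three restrictions. The required inputs are the distribution of the consumer's purchase histories before the tax and the short-run price sensitivity of one good. Her utility, her inventories and the process driving prices need not be known. A large number of goods helps in two ways. Buying any particular good is a tail event, so only the tail of the shock distribution matters. And news about individual prices has little bearing on her plans, even when the sales are deep and persistent.

### 1.1 The model and the result

Each week the consumer receives news, which may concern current and future prices. She then passes the goods in turn, sees a taste shock for each, and decides whether to buy. A policy charges her a bill $B$ that depends on her purchases. Let $P$ be the distribution of her behavior without the policy. For $s>0$ define

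$$C(s)=-s\log E_P\,e^{-B/s},\qquad \frac{dQ_s}{dP}=\frac{e^{-B/s}}{E_P\,e^{-B/s}}. \tag{1}$$

We call (1) the *reweighting rule*. It predicts that she loses $C(s)$ dollars and that her purchases follow $Q_s$.

Let $W$ be her true loss. Without discounting, Theorem 1 gives

$$C(\underline\sigma)\le W\le C\!\left(\overline\sigma+8\nu^2/\underline\sigma\right).$$

Here $[\underline\sigma,\overline\sigma]$ contains the local scale of the shocks, and $\nu$ measures her exposure to smooth Gaussian news. Both must be valid with and without the policy. No other feature of the utility function, the policy or the horizon enters. Theorem 2 gives primitive conditions under which the two arguments of $C$ merge as the number of goods grows. Normal shocks qualify, for example, and Pareto tails do not.

As an illustration, take one storable good and two weeks, with logistic shocks of scale 1, no news and no discounting. In this case the rule is exact at $s=1$. Table 1 applies it to a tax of $\log 2$ per unit.

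| Buys in | Probability before | Weight | Probability after |
|---|---|---|---|
| neither week | 0.10 | 1 | 0.19 |
| week 1 only | 0.40 | 1/2 | 0.38 |
| week 2 only | 0.40 | 1/2 | 0.38 |
| both weeks | 0.10 | 1/4 | 0.05 |

Table 1: Reweighting purchase histories.

Expected purchases fall by 14 percent. A static logit with the same weekly purchase rate and the same price coefficient predicts a fall of 33 percent. The information it misses is in the negative correlation between the two weeks.

### 1.2 The technique

It is not hard to see that each single decision is nearly logit and nearly unaffected by news. The difficulty is that the errors can accumulate over many weeks and feed back through an unrestricted continuation value. They could then swamp the effect of interest, which may itself be small.

We measure both the errors and the behavioral response in relative entropy. News changes the cost of a policy only to the extent that the taxed and untaxed consumers go on to buy different things. The gap between their purchases is in turn bounded by the entropy of the response. Each error is therefore a small multiple of the quantity being computed, whatever the horizon.

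### 1.3 Related approaches

Proposition 4 of LLQ shows that price effects in their quasilinear static model are proportional to the covariance matrix of the basket. That identity is our starting point. Bhandari (2026) obtains a static identity of the same kind from limited information processing. In physics such statements are called fluctuation–response relations (Kubo, 1966).

The rule (1) is known to be exact when shocks are logit, transitions are deterministic and there is no discounting. This is the basis of linearly solvable control (Todorov, 2009) and of the recursive logit (Fosgerau, Frejinger and Karlström, 2013). It is also known that the rule is too optimistic under random transitions, because it lets the agent choose her own luck (Levine, 2018). The logit case of our lower bound is that observation. Our contribution is the opposite bound, free of the horizon, together with the removal of the logit assumption.

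In dynamic discrete choice (Rust, 1987; Hotz and Miller, 1993), the effect of a known additive change in payoffs is identified when the state is observed and the shock distribution and discount factor are known. See Aguirregabiria (2010) and Kalouptsidi, Scott and Souza-Rodrigues (2021). We observe no state and use one number in place of the shock distribution.

Erdem, Imai and Keane (2003) and Hendel and Nevo (2006) estimate parametric inventory models. Hendel and Nevo (2013) and Perrone (2017) obtain shortcuts from particular models of storage. Recent work treats finitely many unobserved types (Chen, Kasahara and Shimotsu, 2026) and combines latent factors with one-period inertia (Brunner, Heiss and Schmidt, 2026). We specify no storage technology. In return we must limit exposure to news, which rules out the large hidden consumption shocks that some of these models allow.

Logit formulas arise as large-market limits in Dagsvik (1994) and Menzel (2015). Our proofs borrow the convex-dual view of general shocks (Chiong, Galichon and Shum, 2016), discounted relative entropy (Hansen and Sargent, 2008), and Föllmer's (1986) representation of entropy as used by Lehec (2013).

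### 1.4 Remainder of the paper

Section 2 describes the model. Section 3 contains the results on welfare, behavior and price effects. Section 4 discusses estimation and Section 5 concludes. Proofs are in the Appendix.

## 2 A Dynamic Random Utility Model

### 2.1 The Model Defined

There are $L$ goods and weeks $t=1,\dots,T$. The discount factor is $\beta\in(0,1]$, and $T=\infty$ is allowed when $\beta<1$. Week $t$ opens with news $\zeta_t\sim N(0,I_m)$, independent across weeks. The consumer then makes $J$ decisions $y_{t1},\dots,y_{tJ}\in\{0,1\}$ in order.

Just before decision $j$ she sees a shock $\varepsilon_{tj}$. The shocks are independent of one another and of the news. The shock $\varepsilon_{tj}$ has a finite mean and a continuous, strictly positive density $f_j$.

A decision either adds one unit of a given good to the week's basket $q_t\in\mathbb N_0^L$ or is hidden from the analyst, like a decision to open a packet at home. A good may be offered several times in a week. She maximizes the expectation of

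$$\sum_t\beta^{t-1}\Big[u_t(y^t,\zeta^t)+\sum_j y_{tj}\varepsilon_{tj}\Big], \tag{2}$$

where $y^t$ and $\zeta^t$ list all decisions and news through week $t$. Payoffs are in dollars. The functions $u_t$ are measurable and uniformly bounded. The leading case is

$$u_t=U_t(y^t)-p_t(\zeta^t)'q_t. \tag{3}$$

The function $U_t$ can encode storage, habit, durability and interactions among goods. The vector $p_t$ may be net of persistent taste shifters that the analyst does not see and that are correlated with posted prices.

A *policy* is announced before week 1 and replaces $u_t$ by $u_t-b_t$. The charges $b_t$ are uniformly bounded functions of $q_1,\dots,q_t$. A specific tax is $b_t=\tau'q_t$, and subsidies and nonlinear schedules are allowed. The bill is $B=\sum_t\beta^{t-1}b_t$. The *burden* $W$ is the fall in her maximized payoff.

A *history* $h$ lists the news and decisions so far. We write $P$ and $P^*$ for the laws of the complete history without and with the policy, and $E$ and $E^*$ for the expectations. Let $V(h)$ be the maximal expectation of (2) given $h$, omitting shocks attached to decisions already made. Put $G_j(x)=E\max(x+\varepsilon_{tj},0)$. If decision $j$ of week $t$ comes next, then

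$$V(h)=V(h,0)+\beta^{t-1}G_j(x(h)),\qquad x(h)=\beta^{1-t}\big[V(h,1)-V(h,0)\big], \tag{4}$$

and she chooses 1 with probability $\pi(h)=G_j'(x(h))$. If news comes next, $V(h)$ is the Gaussian average of $V(h,\zeta)$. Stars denote the same objects under the policy.

**Proposition 1.** *Suppose all shocks are logistic with scale $\sigma$. Then $P$, $P^*$ and $W$ are the same as if the consumer saw, at the start of each week, an independent mean-zero Gumbel shock of scale $\sigma$ for every vector in $\{0,1\}^J$.*

So the quasilinear model of LLQ, with capped quantities, is a special case with $T=1$ and $\sigma$ equal to the reciprocal of their price coefficient. If several decision vectors give the same basket, subtract $\sigma$ times the logarithm of their number from utility.

### 2.2 Local Scale and Exposure to News

The *local scale* of shock $j$ is

$$\sigma_j(x)=\frac{G_j'(x)\,(1-G_j'(x))}{G_j''(x)}.$$

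Its reciprocal is the change in the log-odds of buying per dollar. For logistic shocks it is constant.

**Assumption 1.** There are $0<\underline\sigma\le\overline\sigma$ such that, at every decision, $\sigma_j(x)\in[\underline\sigma,\overline\sigma]$ for all $x$ between $x(h)$ and $x^*(h)$.

**Assumption 2.** Each $u_{t+k}$ is continuously differentiable in $\zeta_t$, and the gradients $g_{tk}=\nabla_{\zeta_t}u_{t+k}$ are uniformly bounded. There are numbers $\nu_k\ge0$ such that

$$E[(c'g_{tk})^2\mid h]\le\nu_k^2\quad\text{and}\quad E^*[(c'g_{tk})^2\mid h]\le\nu_k^2$$

for all $t$ and $k$, all unit vectors $c$, and all histories $h$ ending with $\zeta_{t+k}$. The *exposure* $\nu=\sum_{k\ge0}\sqrt{k+1}\,\nu_k$ is finite.

To interpret $\nu$, take (3). Suppose the Jacobian of $p_{t+k}$ in $\zeta_t$ has operator norm at most $\psi_k$, and put $\psi=\sum_k\sqrt{k+1}\,\psi_k$. Let $\lambda$ bound the largest eigenvalue of the conditional expectation of $q_tq_t'$ given the history through $\zeta_t$, under both $P$ and $P^*$. The Jacobian is known before the basket is chosen, so Assumption 2 holds with

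$$\nu=\psi\sqrt\lambda. \tag{5}$$

If each price follows its own independent process, $\psi$ does not grow with $L$. If baskets are spread thinly over many goods, $\lambda$ is small.

Throughout we write

$$r=\overline\sigma+8\nu^2/\underline\sigma.$$

For example, take logistic shocks, transitory news with $\psi=0.3\sigma$, and $\lambda=0.05$. Then $r=1.036\,\sigma$.

## 3 Counterfactuals

### 3.1 Policies of Finite Duration

Let $\mathrm{KL}_n$ denote the relative entropy between two laws restricted to the first $n$ weeks.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $b_t=0$ for $t>n$. Let $0<s\le\beta^{n-1}\underline\sigma$. Then*

$$C(s)\le W\le C(r) \tag{6}$$

*and*

$$\mathrm{KL}_n(P^*\|Q_s)\le\Big(\frac rs-1\Big)\,\mathrm{KL}_n(Q_s\|P). \tag{7}$$

*The first inequality in (6) requires only Assumption 1.*

The function $C$ increases to $E[B]$ as $s\to\infty$. So (6) replaces the Laspeyres bound $W\le E[B]$ with a two-sided bound. Inequality (7) says that the error in predicted behavior is at most a fraction $r/s-1$ of the predicted change, both measured in relative entropy.

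Both statements compare the truth with quantities that depend on $P$ only through purchases. Inequality (7) also bounds any outcome $Y$ determined by the first $n$ baskets, such as total sugar bought. By the Gibbs variational inequality, for every $a>0$,

$$E^*[Y]\le a^{-1}\big[\log E_{Q_s}e^{aY}+(r/s-1)\,\mathrm{KL}_n(Q_s\|P)\big].$$

Applying this to $-Y$ gives a lower bound.

### 3.2 Very Large Systems

We now replace Assumptions 1 and 2 with conditions on primitives. Fix a shock distribution with finite mean and a continuous positive density $f$ that is nonincreasing on some right half-line. Let $\bar F$ be its survival function, and define $x_L$ by $\bar F(x_L)=1/L$. Fix a sequence $\sigma_L>0$, which serves as the unit of money.

**Definition 1.** Given $\kappa>0$ and a positive sequence $\epsilon_L\to0$, a consumer and a policy form a *system of size $L$* if the following hold.

1. Each of the $L$ goods is offered once a week, there are no other decisions, and every shock has density $f$.
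2. Payoffs have the form (3), with continuously differentiable prices and $\psi\le\epsilon_L\sigma_L\sqrt L$.
3. In any complete history, changing one $y_{tj}$ from 0 to 1 changes $\sum_i\beta^{i-1}u_i$ by $\beta^{t-1}(-x_L+\sigma_Lz)$ for some $|z|\le\kappa$. It changes $B$ by at most $\beta^{t-1}\kappa\sigma_L$ in absolute value.

Condition 3 keeps the expected basket size of order one. Within its bound, goods and dates may interact in any way, and past purchases may change purchase probabilities by large constant factors. Condition 2 allows prices that are steep functions of the news, and it allows news common to groups of $o(L)$ goods.

**Theorem 2.** *The following are equivalent.*

1. *For every real $z$, $L\bar F(x_L+\sigma_Lz)\to e^{-z}$.*
2. *For every $\kappa$ and $(\epsilon_L)$ there are $\delta_L\to0$ such that, for all large $L$, every system of size $L$ with $\beta=1$ and any finite horizon satisfies*
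$$C\big((1-\delta_L)\sigma_L\big)\le W\le C\big((1+\delta_L)\sigma_L\big).$$

*Under item 1, for given $\kappa$ and $(\epsilon_L)$, Assumptions 1 and 2 hold in all systems of size $L$, for any $\beta$ and $T$, with common constants satisfying $\underline\sigma/\sigma_L\to1$, $r/\sigma_L\to1$ and $\lambda=O(1/L)$.*

A sequence $\sigma_L$ as in item 1 exists exactly when the shocks are in the Gumbel domain of attraction (Resnick, 1987, Chapter 1). That domain includes normal, logistic, gamma and lognormal right tails. The last sentence of the theorem carries (7), and the results below, over to this limit.

### 3.3 Permanent Policies

Let $T=\infty$ and $\beta<1$. We now also let the consumer start from a random initial state that she knows and the analyst does not. It is independent of later news and shocks and counts as part of every history. The model applies conditionally on it, with common bounds and constants. Let $\overline W$ be the average burden.

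Put $B_n=b_1+\dots+b_n$ and $\omega_n=(1-\beta)\beta^{n-1}$. Define

$$\mathcal C(s)=-s\sum_{n\ge1}\omega_n\log E\,e^{-B_n/s},$$

where the expectation also averages over the initial state.

**Assumption 3.** For all $0\le n<N$ and $s\ge r$, the quantity $-s\log E[e^{-(B_N-B_n)/s}\mid h]$ varies by at most $M$ across histories $h$ of $n$ weeks.

In words, the past shifts the certainty equivalent of future charges by at most $M$ dollars. A finite $M$ exists whenever $u_t$ and $b_t$ depend on only a fixed number of recent weeks (Section A.5).

**Theorem 3.** *Under Assumptions 1–3,*

$$\mathcal C(\underline\sigma)\le\overline W\le\mathcal C(r)+\frac{M^2}{4r}.$$

The burden per week is $(1-\beta)\overline W$. So discounting and the unknown initial state add an error of at most $(1-\beta)M^2/(4r)$ per week.

### 3.4 Price Effects

Let prices rise by $\tau$ for the first $n\le\infty$ weeks, and let $X=\sum_{t\le n}\beta^{t-1}q_t$. The matrix of price effects is $S=-\partial_\tau E^*[X]$, evaluated at $\tau=0$. We write $\preceq$ for the positive semidefinite order.

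**Proposition 2.** *The matrix $S$ exists and is symmetric. Suppose Assumptions 1 and 2 hold with common constants for all small $\tau$.*

1. *If $n$ is finite then, for a given initial state,*
$$\frac{\operatorname{Var}(X)}{r}\preceq S\preceq\frac{\operatorname{Var}(X)}{\beta^{n-1}\underline\sigma}.$$
2. *Let $n=\infty$ in the setting of Section 3.3, with $S$ averaged over the initial state. Suppose $(q_t)$ is stationary with autocovariance matrices $\Gamma_k$, and put $\Omega=\sum_{k\in\mathbb Z}\beta^{|k|}\Gamma_k$. If Assumption 3 holds for $b_t=\tau'q_t$, then*
$$\frac{\tau'\Omega\tau-(1-\beta)M^2/2}{r}\le(1-\beta)\,\tau'S\tau\le\frac{\tau'\Omega\tau}{\underline\sigma}.$$

The static identity of LLQ keeps only the term $\Gamma_0$. Stockpiling tends to contribute negative autocovariances and habit positive ones. The analyst need not decide which is at work.

For an example, let $\beta=1$ and suppose purchases in a category form a renewal process. Let $v$ be the squared coefficient of variation of the time between purchases. The ratio of the variance to the mean of the number of purchases tends to $v$. Hence the long-run semi-elasticity of the category lies between $v/r$ and $v/\underline\sigma$. A regular buyer responds little to a lasting tax, however readily she switches brands during a sale.

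### 3.5 The Role of Exposure

Both examples here have $T=1$ and logistic shocks of scale 1. By Proposition 1 the basket is logit given the news, so $S=E\operatorname{Var}(q\mid\zeta)$.

*The term $8\nu^2/\underline\sigma$ has the right order.* Take one good and $u=y(x_0+\psi\tanh\zeta)$. Let $\pi(\zeta)$ be the purchase probability and $\pi_0=\pi(0)$. Then $S=E[\pi(1-\pi)]$ and $\operatorname{Var}(q)=S+\operatorname{Var}(\pi)$. As $\psi\to0$,

$$\operatorname{Var}(q)/S-1\sim\pi_0(1-\pi_0)\,\psi^2\,E\tanh^2\zeta,$$

while Assumption 2 holds for small taxes with $\nu^2\sim\pi_0\psi^2$. So Proposition 2 would fail with a correction of order smaller than $\nu^2$.

*Without a limit on exposure, our inputs do not determine the answer.* Let a hidden first decision $y_0$ equal 1 with log-odds $A\tanh\zeta$, and call this probability $\pi$. Given $y_0$, let the $L$ goods be bought independently with probability $(1+cy_0)/L$. This behavior is optimal when $u$ is the logarithm of the probability of the decision vector given $\zeta$.

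By symmetry, the law of purchases is the same for every $A$. The semi-elasticity of each good tends to 1 as $L\to\infty$. But the slope of total demand in a uniform tax tends in absolute value to

$$1+c/2+c^2E[\pi(1-\pi)].$$

This falls from $1+c/2+c^2/4$ to $1+c/2$ as $A$ goes from 0 to $\infty$. The ratio of the two is unbounded in $c$.

## 4 Estimation

### 4.1 The Scale

Take (3) and any good that is offered once a week. Let $e$ be minus the derivative of the logarithm of its week-1 demand with respect to an exogenous rise in its price for that week only. Given the initial state, its purchase probability $\pi$ is at most $\lambda$ and its variance is $\pi(1-\pi)$. Under the assumptions of Proposition 2, item 1 with $n=1$ gives

$$\frac{1-\lambda}{r}\le e\le\frac1{\underline\sigma}.$$

This also holds after averaging demand over the initial state. Under item 1 of Theorem 2 we get $e\sigma_L\to1$. An experiment or instrument for one good in one week therefore identifies the scale in the limit.

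### 4.2 Consistent Estimation

Suppose we observe one consumer for $N$ untaxed weeks. Compute the charges $b_t=\tau'q_t$ that she would have paid, and set

$$\widehat{\mathcal C}_N(s)=-s\sum_{n=1}^N\omega_n\log\Big(\frac1{N-n+1}\sum_{t=0}^{N-n}e^{-(b_{t+1}+\dots+b_{t+n})/s}\Big).$$

**Proposition 3.** *If $(q_t)$ is stationary and ergodic and $\beta<1$, then almost surely $\widehat{\mathcal C}_N\to\mathcal C$ uniformly on compact subsets of $(0,\infty)$.*

The estimator uses one scalar time series, whatever the number of goods. Uniformity allows an estimated scale to be plugged in. Consumers may differ arbitrarily, since each is treated separately.

## 5 Concluding remarks

Under the conditions above, the way a consumer's purchases fluctuate reveals how they would respond to a lasting policy. This remains so when her utility, her state and her shock distribution are unknown.

The conditions are substantive. Preferences are quasilinear, and the policy leaves the pre-tax price process unchanged. Shocks are independent and, outside the logit case, are learned one at a time. The bounds are tight only if the shocks have a nearly common local scale and exposure to news is small. If exposure is large, the lower bound on the burden survives, but Section 3.5 shows that our inputs no longer determine the response.

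Proposition 3 gives no rate of convergence. A large tax puts weight on rare histories and may need a long sample. We have not taken the method to data. A direct test would compare the reweighting rule, computed before an actual tax, with the purchases observed afterwards.

## A Appendix: Proofs

### A.1 Preliminaries and Proof of Proposition 1

A continuation strategy maps later news and shocks to later decisions. The set of such strategies depends neither on past decisions and news nor on the policy. So if the payoffs of two continuation problems always differ by an amount in some closed interval, their values differ by an amount in that interval. We call this *imitation*. It has two immediate consequences.

First, the thresholds $x(h)$ and $x^*(h)$ are uniformly bounded. Hence choice probabilities are bounded away from 0 and 1.

Second, put $w(h)=V(h)-V^*(h)$, so that $w(\varnothing)=W$. Then $w(h)$ lies between the infimum and supremum of $B$ over continuations of $h$. In week $t$ that range has length $O(\beta^{t-1}\|b\|)$, where $\|b\|=\sup_t\|b_t\|_\infty$. Thus $w$ converges uniformly to $B$ along complete histories.

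Besides the chain rule for relative entropy, we use three standard facts.

**(F1)** If $Y$ is bounded and $d\tilde P\propto e^{-Y/s}dP$, then
$$E_QY+s\,\mathrm{KL}(Q\|P)=-s\log E_Pe^{-Y/s}+s\,\mathrm{KL}(Q\|\tilde P).$$

**(F2)** The Hellinger distance $H(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$ satisfies $H^2\le\mathrm{KL}$. By Cauchy–Schwarz,
$$\Big|\int g\,d\mu-\int g\,d\mu'\Big|\le H(\mu,\mu')\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\mu')}\big).$$

**(F3)** Suppose $Y$ ranges over an interval of length $R$ and $d\tilde\mu\propto e^Yd\mu$. Then $\log E_\mu e^Y-E_\mu Y$ and $\mathrm{KL}(\tilde\mu\|\mu)$ are both at most $R^2/8$. Indeed they equal $\int_0^1(1-a)v_a\,da$ and $\int_0^1a\,v_a\,da$, where $v_a\le R^2/4$ is the variance of $Y$ under the tilt by $e^{aY}$.

*Proof of Proposition 1.* Here $G_j(x)=\sigma\log(1+e^{x/\sigma})$. By (4), the quantity $\exp(\beta^{1-t}V(h)/\sigma)$ is the sum of its values at $(h,0)$ and $(h,1)$, and these two continuations are chosen in proportion to those values. Iterating over the week gives the log-sum Bellman equation and the logit probabilities over $\{0,1\}^J$. These are the equations of the Gumbel model. The same argument applies under the policy. □

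### A.2 Proof of Theorem 1

The proof uses four lemmas. For a law $Q$ on complete histories, let $z(h)$ be its probability of choosing 1 at $h$. Define

$$\Delta_h(z)=z\,[x^*(h)-x(h)]-G_j(x^*(h))+G_j(x(h)).$$

Let $h_t$ be the history of the first $t$ weeks, and put $\eta_t=w(h_{t-1},\zeta_t)-w(h_{t-1})$. In sums over $(t,j)$, $h$ denotes the history just before that decision.

**Lemma 1.** *For every $Q$,*

$$W-E_QB=\sum_{t,j}\beta^{t-1}E_Q\,\Delta_h(z(h))-\sum_tE_Q\,\eta_t.$$

*The last sum vanishes if $Q=P$ or $Q=P^*$. The same identity holds starting from any history, with $w$ in place of $W$.*

*Proof.* By (4), $w(h,y)-w(h)=-\beta^{t-1}\Delta_h(y)$, and $\Delta_h$ is affine. Sum the increments of $w$ and take expectations. The increments in week $t$ are $O(\beta^{t-1})$, and $w$ converges to $B$. Under $P$ and $P^*$ the news is standard Gaussian given the past, so $\eta_t$ has mean zero. □

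Let $\mathrm{kl}(z,\pi)$ be the relative entropy between Bernoulli laws with means $z$ and $\pi$.

**Lemma 2.** *Under Assumption 1, for all $z\in(0,1)$,*

$$\Delta_h(z)\le\overline\sigma\,\mathrm{kl}(z,\pi)-\underline\sigma\,\mathrm{kl}(z,\pi^*),\qquad \Delta_h(\pi^*)\ge\underline\sigma\,\mathrm{kl}(\pi^*,\pi).$$

*Proof.* Write $\sigma[p]$ for the local scale at the threshold whose choice probability is $p$. Substituting $p=G_j'(\xi)$,

$$\Delta_h(z)=\int_x^{x^*}\big(z-G_j'(\xi)\big)\,d\xi=\int_\pi^{\pi^*}\sigma[p]\,\frac{z-p}{p(1-p)}\,dp.$$

Redefine $\sigma[p]$ to be $\underline\sigma$ outside the interval between $\pi$ and $\pi^*$. Then $\Delta_h(z)=I(\pi)-I(\pi^*)$, where

$$I(a)=\int_a^z\sigma[p]\,\frac{z-p}{p(1-p)}\,dp.$$

The integrand has constant sign between $a$ and $z$, and without the factor $\sigma[p]$ the integral equals $\mathrm{kl}(z,a)$. So $\underline\sigma\,\mathrm{kl}(z,a)\le I(a)\le\overline\sigma\,\mathrm{kl}(z,a)$. Both claims follow. □

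Let $\gamma=N(0,I_m)$. Define the entropy of the news and the entropy of the whole week by

$$Z_t=E_Q\,\mathrm{KL}\big(Q(\zeta_t\in\cdot\mid h_{t-1})\,\|\,\gamma\big),\qquad K_t=Z_t+\sum_jE_Q\,\mathrm{kl}(z(h),\pi(h)).$$

Define $K_t^*$ in the same way with $\pi^*$. By the chain rule, $\mathrm{KL}_n(Q\|P)=K_1+\dots+K_n$. Put

$$Z=\sum_t\beta^{t-1}Z_t,\qquad D(Q)=\sum_t\beta^{t-1}K_t,\qquad D^*(Q)=\sum_t\beta^{t-1}K_t^*.$$

Note that $Z\le\min(D,D^*)$.

Call $Q$ *admissible* if $dQ/dP$ depends on finitely many weeks and is bounded above and away from zero. In that case $K_t$ and $K_t^*$ are bounded in $t$, so $D$ and $D^*$ are finite.

**Lemma 3.** *Under Assumption 2, every admissible $Q$ satisfies*

$$\sum_t|E_Q\,\eta_t|\le4\sqrt2\,\nu\sqrt{D(Q)\,D^*(Q)}.$$

The proof of Lemma 3 is in Section A.3.

**Lemma 4.** *Under Assumption 1, $W\ge E^*B+\underline\sigma D(P^*)$. Under Assumptions 1 and 2, $W\le E_QB+rD(Q)$ for every admissible $Q$.*

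*Proof.* The first claim follows from Lemmas 1 and 2 with $Q=P^*$. For the second, Lemmas 1–3 give

$$\begin{aligned}W-E_QB&\le\overline\sigma(D-Z)-\underline\sigma(D^*-Z)+4\sqrt2\,\nu\sqrt{DD^*}\\&\le\overline\sigma D+\big(4\sqrt2\,\nu\sqrt{DD^*}-\underline\sigma D^*\big).\end{aligned}$$

The last bracket is a quadratic in $\sqrt{D^*}$ with maximum $8\nu^2D/\underline\sigma$. □

*Proof of Theorem 1.* The laws $Q_r$ and $Q_s$ are admissible. Each has $K_t=0$ for $t>n$, so $D(Q)\le\mathrm{KL}_n(Q\|P)$ for both. Lemma 4 and (F1) give $W\le C(r)$ when $Q=Q_r$. When $Q=Q_s$ they give

$$W\le C(s)+(r-s)\,\mathrm{KL}_n(Q_s\|P).$$

In the other direction, $\underline\sigma D(P^*)\ge s\,\mathrm{KL}_n(P^*\|P)$. So Lemma 4 and (F1) give

$$W\ge C(s)+s\,\mathrm{KL}_n(P^*\|Q_s).$$

The second display implies $W\ge C(s)$, and the two displays together imply (7). □

### A.3 Proof of Lemma 3

We use the following theorem of Föllmer (1986), stated as Theorem 2 in Lehec (2013). If a probability measure $\mathbb M$ on paths has a density with respect to Wiener measure $\mathbb W$, then there is an adapted process $v$ with two properties. Under $\mathbb M$, the coordinate process $Y_a$ minus $\int_0^av$ is a Brownian motion. And $\mathrm{KL}(\mathbb M\|\mathbb W)=\frac12E_{\mathbb M}\int|v_a|^2da$.

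Fix $t$ and $h=h_{t-1}$, and put $\varphi(\zeta)=w(h,\zeta)$. Sums over $k$ run over $0\le k\le T-t$.

*Step 1: the gradient of $\varphi$.* For a fixed continuation strategy, the expected payoff is differentiable in $\zeta_t$. Its gradient is the expectation of $\sum_k\beta^{t+k-1}g_{tk}$, which is bounded uniformly over strategies. The value $V(h,\cdot)$ is the maximum of these payoffs. It is therefore Lipschitz, and wherever it is differentiable its gradient is that of the optimal strategy.

The same holds for $V^*$, because the bill does not depend directly on news. Hence $\varphi$ is bounded and Lipschitz, and almost everywhere

$$\nabla\varphi(\zeta)=\sum_k\beta^{t+k-1}\big(E[g_{tk}\mid h,\zeta]-E^*[g_{tk}\mid h,\zeta]\big). \tag{8}$$

*Step 2: revealing the news gradually.* Let $\rho$ be the density with respect to $\gamma$ of $\zeta_t$ given $h$ under $Q$. Put $d\mathbb M=\rho(Y_1)\,d\mathbb W$. For $a<1$, let $\mu_a$ be the average of $\nabla\varphi$ under $N(Y_a,(1-a)I_m)$. This process is bounded. Itô's formula, applied to the heat semigroup acting on $\varphi$, gives

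$$\varphi(Y_1)-\int\varphi\,d\gamma=\int_0^1\mu_a'\,dY_a.$$

Since $w(h)=\int\varphi\,d\gamma$, Föllmer's theorem yields $E_Q[\eta_t\mid h]=E_{\mathbb M}\int_0^1\mu_a'v_a\,da$. Average over $h$ under $Q$, and let $\|\cdot\|$ be the $L^2$ norm over both $h$ and the path. By Cauchy–Schwarz,

$$|E_Q\,\eta_t|\le\sqrt{2Z_t}\;\sup_{0<a<1}\|\mu_a\|. \tag{9}$$

*Step 3: bounding $\mu_a$.* Fix $a\in(0,1)$. Extend each of $P$, $P^*$ and $Q$ by a variable $Y_a$ drawn from $N(a\zeta_t,a(1-a)I_m)$, independently of everything else given $\zeta_t$. This is the Brownian bridge kernel. So under $Q$, given $h$, the variable $Y_a$ has its law under $\mathbb M$. Under $P$ and $P^*$, the law of $\zeta_t$ given $(h,Y_a)$ is $N(Y_a,(1-a)I_m)$.

Let $P_k$, $P_k^*$ and $Q_k$ be the three conditional laws of weeks $t,\dots,t+k$ given $(h,Y_a)$. By (8),

$$\mu_a=\sum_k\beta^{t+k-1}\Big(\int g_{tk}\,dP_k-\int g_{tk}\,dP_k^*\Big).$$

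Given the history through $\zeta_{t+k}$, the decisions of that week are independent of $Y_a$. So Assumption 2 bounds the $L^2$ norm of $c'g_{tk}$ by $\nu_k$ under both $P_k$ and $P_k^*$, for every unit vector $c$. By (F2) and the triangle inequality for $H$,

$$\Big|\int g_{tk}\,dP_k-\int g_{tk}\,dP_k^*\Big|\le2\nu_kH(P_k,P_k^*)\le2\nu_k\Big(\sqrt{\mathrm{KL}(Q_k\|P_k)}+\sqrt{\mathrm{KL}(Q_k\|P_k^*)}\Big).$$

Adjoining $Y_a$ by a common kernel leaves relative entropy unchanged. The chain rule therefore gives

$$E_Q\,\mathrm{KL}(Q_k\|P_k)\le K_{t,k}:=K_t+\dots+K_{t+k},$$

and likewise with stars. By Minkowski's inequality,

$$\|\mu_a\|\le2\sum_k\beta^{t+k-1}\nu_k\Big(\sqrt{K_{t,k}}+\sqrt{K^*_{t,k}}\Big). \tag{10}$$

*Step 4: summing over weeks.* For $0\le i\le k$ we have $\beta^{t-1+2k}\le\beta^{t+i-1}$. So for each $k$, Cauchy–Schwarz gives

$$\sum_t\beta^{t+k-1}\sqrt{Z_tK_{t,k}}\le\sqrt Z\,\Big(\sum_t\beta^{t-1+2k}K_{t,k}\Big)^{1/2}\le\sqrt{(k+1)ZD},$$

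and likewise with stars. Combining this with (9) and (10),

$$\sum_t|E_Q\,\eta_t|\le2\sqrt2\,\nu\big(\sqrt{ZD}+\sqrt{ZD^*}\big).$$

Use $Z\le D^*$ in the first term and $Z\le D$ in the second. □

### A.4 Proof of Theorem 2

We use Theorem 25.7 of Rockafellar (1970). If differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge uniformly on compact subsets.

*Item 1 implies the last sentence and item 2.* For each $z$ we have $\bar F(x_L+\sigma_Lz)\to0$, so $x_L+\sigma_Lz\to\infty$. On any bounded interval, the function $z\mapsto L\bar F(x_L+\sigma_Lz)$ is therefore convex for large $L$. Hence, uniformly on $|z|\le2\kappa$,

$$L\bar F(x_L+\sigma_Lz)\to e^{-z},\qquad L\sigma_Lf(x_L+\sigma_Lz)\to e^{-z}. \tag{11}$$

By condition 3 of Definition 1 and imitation, every threshold $x(h)$ or $x^*(h)$ equals $-(x_L+\sigma_Lz)$ for some $|z|\le2\kappa$. So does every point between them. Since $G'(x)=\bar F(-x)$ and $G''(x)=f(-x)$, (11) shows that the local scale there is $\sigma_L(1+o(1))$, uniformly. This gives Assumption 1.

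For large $L$, every decision has conditional purchase probability at most $c/L$, where $c=2e^{2\kappa}$. The conditional expectation of $q_tq_t'$ thus has diagonal entries at most $c/L$. Conditioning on the earlier of two decisions shows that its other entries lie in $[0,c^2/L^2]$. By the row-sum bound we may take $\lambda=(c+c^2)/L$.

By (5), $\nu^2\le(c+c^2)\epsilon_L^2\sigma_L^2$, so $r/\sigma_L\to1$. Theorem 1 and the monotonicity of $C$ now give item 2.

*Item 2 implies item 1.* Fix $z\ne0$. Take $T=1$, $u_1=-x_L\sum_jy_{1j}$ and $B=\sigma_Lz\,y_{11}$. This is a system of size $L$ with $\kappa=|z|$. Its burden is

$$W=G(-x_L)-G(-x_L-\sigma_Lz)=\sigma_L\int_0^z\bar F(x_L+\sigma_La)\,da.$$

Good 1 is bought with probability $1/L$. So both bounds in item 2 equal $\sigma_LL^{-1}(1-e^{-z})(1+o(1))$. It follows that

$$\int_0^zL\bar F(x_L+\sigma_La)\,da\to1-e^{-z}\quad\text{for every }z.$$

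The left side is concave and differentiable in $z$, so the derivatives converge. This is item 1. □

### A.5 Proof of Theorem 3

First condition on the initial state, and let $c_n(s)=-s\log E\,e^{-B_n/s}$ be computed conditionally. Since $\sum_{n\ge t}\omega_n=\beta^{t-1}$,

$$E_QB+sD(Q)=\sum_n\omega_n\big[E_QB_n+s\,\mathrm{KL}_n(Q\|P)\big]. \tag{12}$$

Lemma 4, (12) and (F1) give $W\ge\sum_n\omega_nc_n(\underline\sigma)$.

For the upper bound, let $dQ^N\propto e^{-B_N/r}dP$, which is admissible. For $n\le N$, the density of $Q^N$ with respect to $Q^n$ on the first $n$ weeks is proportional to $E[e^{-(B_N-B_n)/r}\mid h_n]$. By Assumption 3, its logarithm ranges over an interval of length at most $M/r$. So (F1) and (F3) give

$$E_{Q^N}B_n+r\,\mathrm{KL}_n(Q^N\|P)=c_n(r)+r\,\mathrm{KL}_n(Q^N\|Q^n)\le c_n(r)+\frac{M^2}{8r}.$$

For $n>N$ the left side is at most $3n\|b\|$. Also $|c_n|\le n\|b\|$ and $\sum_nn\omega_n<\infty$. Apply Lemma 4 and (12), and let $N\to\infty$. This gives

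$$W\le\sum_n\omega_nc_n(r)+\frac{M^2}{8r}.$$

Now average over the initial state. The unconditional counterpart of $c_n(s)$ is $-s\log E\,e^{-c_n(s)/s}$. By Jensen's inequality it is at most $E\,c_n(s)$. At $s=r$ it is at least $E\,c_n(r)-M^2/(8r)$, by (F3) and Assumption 3 for histories of zero weeks. Both bounds of the theorem follow. □

*A sufficient condition for Assumption 3.* Suppose $u_t$ and $b_t$ depend only on week $t$ and the $k\ge1$ weeks before it. Let the initial state record the $k$ weeks before week 1. Then

$$R_n=E[e^{-(B_N-B_n)/s}\mid h_n]$$

depends only on the last $k$ weeks. For $n+k\le N$ we have $R_n=\mathcal T_nR_{n+k}$, where $\mathcal T_n$ is an integral operator. Its kernel, relative to Gaussian and counting measure, lies between two positive constants that do not depend on $n$ or on $s\ge r$.

Birkhoff (1957) shows that such an operator contracts the oscillation of the logarithm of the ratio of two positive functions. The contraction factor $\vartheta<1$ depends only on the two constants. Hence

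$$\operatorname{osc}\log R_n\le\vartheta\operatorname{osc}\log R_{n+k}+\operatorname{osc}\log\mathcal T_n1\le\vartheta\operatorname{osc}\log R_{n+k}+2k\|b\|/s.$$

When $N-n<k$, the oscillation is at most $2k\|b\|/s$. So Assumption 3 holds with $M=2k\|b\|/(1-\vartheta)$.

### A.6 Proof of Proposition 2

Here $B=\tau'X$. All error terms below are uniform over histories.

We have $x(h)-x^*(h)=\beta^{1-t}[w(h,1)-w(h,0)]$, which is $O(|\tau|)$ by imitation. Since $G_j''$ is uniformly continuous on compact sets,

$$\Delta_h(\pi)=-\tfrac12G_j''(x)(x^*-x)^2+o(|\tau|^2).$$

Apply Lemma 1 with $Q=P$ from any history $h$ in week $t$. This gives $w(h)=E[B\mid h]+O(\beta^{t-1}|\tau|^2)$. Hence

$$x-x^*=\tau'\theta(h)+O(|\tau|^2),\qquad\theta(h)=\beta^{1-t}\big(E[X\mid h,1]-E[X\mid h,0]\big),$$

and $\theta$ is bounded. Put $\tilde S=\sum_{t,j}\beta^{t-1}E[G_j''(x)\,\theta\theta']$. Lemma 1, applied from the start, now gives

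$$W=\tau'E[X]-\tfrac12\tau'\tilde S\tau+o(|\tau|^2). \tag{13}$$

Next, sum the increments of $h\mapsto E[X\mid h]$ under $P^*$. The news increments have mean zero, so

$$E^*[X]-E[X]=\sum_{t,j}\beta^{t-1}E^*[(\pi^*-\pi)\theta]=-\tilde S\tau+o(|\tau|).$$

The last step uses dominated convergence and the fact that $P^*\to P$ in total variation on every finite horizon. Thus $S$ exists and equals the symmetric matrix $\tilde S$.

For item 1, compare (13) with (6) and the expansion

$$C(s)=\tau'E[X]-\frac{\tau'\operatorname{Var}(X)\tau}{2s}+O(|\tau|^3).$$

For item 2, apply Theorem 3 to the tax $a\tau$ with $a\downarrow0$. Scaling the charges by $a$ is the same as multiplying the certainty equivalent by $a$ and replacing $s$ by $s/a$. So Assumption 3 holds with constant $aM$. The third-order remainder for $B_n$ is $O(a^3n^3)$, which is summable against $\omega_n$. Therefore

$$\mathcal C(s)=a\,\tau'E[X]-\frac{a^2}{2s}\sum_n\omega_n\operatorname{Var}(B_n)+O(a^3),$$

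where $B_n$ refers to the tax $\tau$. Comparing with (13),

$$\frac1r\Big(\sum_n\omega_n\operatorname{Var}(B_n)-\frac{M^2}2\Big)\le\tau'S\tau\le\frac1{\underline\sigma}\sum_n\omega_n\operatorname{Var}(B_n).$$

Finally, $\operatorname{Var}(B_n)=\sum_{|k|<n}(n-|k|)\,\tau'\Gamma_k\tau$ and $(1-\beta)\sum_{n>|k|}\omega_n(n-|k|)=\beta^{|k|}$. So $(1-\beta)\sum_n\omega_n\operatorname{Var}(B_n)=\tau'\Omega\tau$. □

### A.7 Proof of Proposition 3

By the ergodic theorem, almost surely each inner average converges to $E\,e^{-B_n/s}$, for all $n$ and all rational $s>0$. The $n$th term of the sum is bounded by $\omega_nn\|b\|$. Dominated convergence gives $\widehat{\mathcal C}_N(s)\to\mathcal C(s)$ at rational $s$. Each $\widehat{\mathcal C}_N$ is nondecreasing and $\mathcal C$ is continuous, so the convergence is uniform on compact sets. □
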